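# A Sharp Limit to Delay Compensation for a Quasilinear Transport PDE-ODE System with Distributed Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar unidirectional transport equation of length $L$, with nominal speed $a$ and reaction rate $c>0$, coupled with an ordinary differential equation. It is actuated at every point, and both input delays are known exactly. If the speed is constant, a delay compensator tolerates disturbances of a size independent of $L$. We prove that this fails for every causal controller once the speed depends on the state to first order. For disturbances with $m$ bounded spatial derivatives, the largest size under which the state and the inputs can be kept in a small Lipschitz ball decays like $\exp(-cL/(ma))$. The exponent is exact in the limit of small balls, does not depend on the positive delays, and is attained by a linear filtered compensator. On a ring the margin is zero, and for the Burgers equation with a linear source no causal controller with a sufficiently small slope limit can prevent gradient blow-up. An exponential upper bound, in the $W^{2,\infty}$ norm, is also proved for unidirectional strictly hyperbolic systems with an amplified family whose speed depends on the state to first order.

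## I. Introduction

Tubular reactors, extruders, freeways and steep channels carry material in one direction, often amplifying perturbations on the way. Their distributed actuators act with a lag. Compensators for this lag have been designed for linearized traffic flow [2] and, recently, by Zhong and Qi [1] for a linear two-zone PDE-ODE system with distinct boundary and distributed delays. Zhong and Qi also simulate their linear law on a nonlinear extruder, whose speeds depend on the state. They leave the nonlinear analysis and robustness open. This raises the question of how much of the benefit of delay compensation survives on a quasilinear plant.

Linear hyperbolic loops are known to be sensitive to errors in the delays [4]–[6] and in the speeds [7]. Low-pass filters restore a margin under suitable conditions [8], and Michiels, Bribiesca-Argomedo and Auriol [9] relate the admissible mismatch to the cut-off frequency. These results concern linear controllers and an inexact model.

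For quasilinear plants, local stabilization by backstepping is proved in [10], and quasilinear actuator dynamics are compensated in [11]. The closest positive result is that of Strecker, Aamo and Cantoni [12], who prove robustness of a predictive boundary controller on a fixed domain. On the negative side, Gugat [13] studies how delay affects the critical length for a boundary feedback law. Farnam and Sarlette [14] rule out string stability for a broad class of nonlinear controllers with local information. To our knowledge, no limitation was known for a controller that has the exact model, exact delays, exact measurements of the whole state, and an actuator at every point.

We prove such a limitation and compute it. A disturbance of size $\delta$ changes the speed, so during the dead time it displaces the profile by about $\delta$. The controller therefore cannot aim at shorter waves. The same disturbance creates such waves with slope about $\delta^m$, and the plant amplifies them by $\mathrm e^{cL/a}$. The difficulty is that an arbitrary controller may stretch these waves, or inject much larger waves that interact with them.

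The contributions are the following.

1. We determine the exact exponent of the optimal disturbance margin over all causal controllers, for one transport equation coupled with an ODE (Theorem 1).
2. On a ring, we show that robust stabilization in the Lipschitz norm is impossible, whatever finite number of spatial derivatives of the disturbance is assumed small (Theorem 2).
3. We prove an exponential upper bound for systems, including the Saint-Venant equations at Froude number above two (Theorem 3).

Section II states the problem, and Section III gives the control law and the main results. Section IV analyzes the compensator. Section V proves the limitation, and Section VI concludes. Systems are treated in the Appendix.

*Notation:* $[\varphi]_j$ is the $W^{j,\infty}$ norm of $\varphi$ in all its variables. We write $\phi_h=h^{-1}\phi(\cdot/h)$, and $*$ is spatial convolution. Constants $C$, and those in $O(\cdot)$, may depend on the coefficients, the delays, $m$, and parameters declared fixed. They do not depend on $L,\delta,\varepsilon,h$ or the controller. Subscripts show further dependence.

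## II. Problem Statement

Consider

$$
\begin{aligned}
\alpha_t+\lambda(\alpha,X)\alpha_z&=g(\alpha)+U_2(z,t-D)+d(z,t),\quad z\in(0,L],\\
\dot X&=AX+BU_1(t-\tau)+d_0(t),\\
\alpha(0,t)&=0,
\end{aligned}\tag{1}
$$

with $\alpha\in\mathbb R$, $X\in\mathbb R^n$, zero initial data and zero input histories. The ODE may be absent.

**Assumption 1.** The functions $\lambda,g$ are smooth, with $a=\lambda(0,0)>0$, $g(0)=0$ and $c=g'(0)>0$. The pair $(A,B)$ is stabilizable.

**Assumption 2.** $D>0$, $\tau>0$ and $\nabla\lambda(0,0)\ne0$.

**Remark 1.** System (1) is a quasilinear one-zone counterpart of the temperature and ODE equations of [1], without their nonlocal sources. Transport from the boundary actuator to the ODE is included in $\tau$. The case $c>0$ is allowed in [1], although their extruder example has $c<0$.

Functions are extended by zero to $z<0$ and $t<0$. For an integer $m\ge1$ and $\mathbf d=(d,d_0)$, let

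$$\|\mathbf d\|_m=\max\{\|d_0\|_\infty,\|d\|_\infty,\dots,\|\partial_z^md\|_\infty\},$$

with derivatives taken on $(-\infty,L)$. No regularity in time is imposed.

A *causal controller* is any map $\mathbf d\mapsto(U_1,U_2)$, defined on a ball of disturbances, such that disturbances agreeing up to time $t$ give inputs agreeing up to time $t$. This includes every nonlinear, dynamic or time-varying state feedback with a well-posed closed loop.

The controller *tolerates $\delta$ at level $\varepsilon$* if, whenever $\|\mathbf d\|_m\le\delta$, system (1) has a Lipschitz solution for all $t\ge0$ and

$$|\alpha|,\ |\alpha_z|,\ |X|,\ |U_1|,\ |U_2|,\ |\partial_zU_2|\le\varepsilon. \tag{2}$$

The *margin* $\delta_m(L,\varepsilon)$ is the supremum of the sizes that some causal controller tolerates at level $\varepsilon$.

**Remark 2.** As in [1], the contents of the delay lines count as part of the state. The slope appears in (2) because its blow-up is the onset of a shock.

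## III. Control Design

### A. Control Law

Choose $K$ with $A+BK$ Hurwitz. Choose $k\in C_c^\infty(0,1)$ with $\int k=1$ and $\int y^jk=0$ for $1\le j\le m$. Define

$$\mathcal F_hf(z)=\int k(y)f(z-hy)\,dy,\qquad \mathcal G(r)f(z)=\mathrm e^{cr}f(z-ar).$$

The control law is

$$
\begin{aligned}
U_1(t)&=K\Big(\mathrm e^{A\tau}X(t)+\int_0^\tau\mathrm e^{Ar}BU_1(t-r)\,dr\Big),\\
U_2(t)&=-\mathcal F_h\mathcal G(D)\Big(\alpha(t)-\mathcal G(1)\alpha(t-1)-\int_0^1\mathcal G(r)U_2(t-r-D)\,dr\Big).
\end{aligned}\tag{3}
$$

The first line is the classical predictor [3]. The second feeds back a prediction error through an upstream filter, a spatial analogue of the filters in [8], [9].

### B. Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $m\ge1$ and $\eta\in(0,1)$. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $L$,*

$$\exp\Big(-(1+\eta)\frac{cL}{ma}\Big)\le\delta_m(L,\varepsilon)\le\exp\Big(-(1-\eta)\frac{cL}{ma}\Big).\tag{4}$$

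*The lower bound $\delta$ is tolerated by (3) with $h=\delta/\varepsilon^2$.*

Thus the longest transit time that can be protected is about $(m/c)\log(1/\delta)$, however short the positive delays are. The next statement shows that the loss requires both the delay and the variable speed.

**Proposition 1.** *Let Assumption 1 hold. If $\lambda$ is constant, or if $D=0$, then $\delta_m(L,\varepsilon)\ge\varepsilon/C$ for all $L$ and all small $\varepsilon$.*

On a ring, the boundary condition and the zero extension in $z$ are replaced by periodicity.

**Theorem 2.** *Let Assumptions 1 and 2 hold on a ring, and let $m\ge1$.*

*(i) There is $\varepsilon_0>0$ such that no causal controller tolerates any $\delta>0$ at level $\varepsilon_0$.*

*(ii) Let $\lambda=a+\alpha$ and $g=c\alpha$, with no ODE. There is $\varepsilon_1>0$ with the following property. For every $\delta>0$ and every causal controller with locally bounded inputs and $|\partial_zU_2|\le\varepsilon_1$, some disturbance with $\|\mathbf d\|_m\le\delta$ makes $\alpha_z$ blow up in finite time.*

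**Remark 3.** Without disturbances, the plant in (ii) is locally exponentially stabilizable. Feeding back $-(c+1)$ times the exact nonlinear prediction gives $\alpha_t+(a+\alpha)\alpha_z=-\alpha$ for $t\ge D$.

Finally, consider the system

$$u_t+\mathsf A(u)u_z=F(u)+U_2(z,t-D)+d,\qquad u(0,t)=U_1(t-\tau),\tag{5}$$

on $[0,L]$, with zero initial data and $D,\tau>0$. Here $u\in\mathbb R^n$, the maps $\mathsf A,F$ are smooth, $F(0)=0$, and $\mathsf A(0)$ has distinct positive eigenvalues. Let $\lambda(u)$ be one eigenvalue, with left and right eigenvectors normalized by $\ell(u)\mathbf r(u)=1$. Put $a=\lambda(0)$ and $c=\ell(0)F'(0)\mathbf r(0)$.

**Theorem 3.** *Suppose $c>0$ and $\nabla\lambda(0)\ne0$. Let $\varepsilon$ be sufficiently small and $L$ sufficiently large. If a causal controller keeps $[u]_2+[U_2]_2\le\varepsilon$ for every $d$ compactly supported in $(0,L)\times(0,\infty)$ with $[d]_2\le\delta$, then*

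$$\delta\le C\mathrm e^{-(c/a-C\varepsilon)L}.$$

For Saint-Venant flow with depth $H$, velocity $V$, friction $C_fV^2/H$ and Froude number $\mathrm{Fr}$, the fast family has $c=C_fV(\mathrm{Fr}-2)/(2H)$. Theorem 3 therefore applies when $\mathrm{Fr}>2$.

## IV. Stability Analysis of the Compensator

The expression $P$ multiplying $K$ in (3) satisfies $\dot P=(A+BK)P+\mathrm e^{A\tau}d_0$, and $X(t+\tau)=P(t)+O(\delta)$. Hence $|X|+|U_1|\le C\delta$.

Write the PDE as $\alpha_t+a\alpha_z=c\alpha+U_2(t-D)+q$, where $q=q_1+\partial_zq_2$ and

$$q_1=d+g(\alpha)-c\alpha,\qquad q_2=-\int_0^\alpha(\lambda(r,X)-a)\,dr.$$

With $\vartheta(r)=\min\{1,(r-D)_+\}$, Duhamel's formula gives

$$
\begin{aligned}
U_2(t)&=-\mathcal F_h\int_0^1\mathcal G(D+r)q(t-r)\,dr,\\
\alpha(t)&=\int_0^\infty\mathcal G(r)\big(1-\vartheta(r)+\vartheta(r)(I-\mathcal F_h)\big)q(t-r)\,dr.
\end{aligned}\tag{6}
$$

*Proof of the lower bound in (4).* Let $\delta=\exp(-(1+\eta)cL/(ma))$ and $h=\delta/\varepsilon^2$, so that $h\le1$ for large $L$. By the method of steps and characteristics, the solution exists in $W^{m,\infty}(-\infty,L)$ as long as

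$$|\alpha|\le\varepsilon h,\qquad|\alpha_z|\le\varepsilon.\tag{7}$$

Assume (7) on $[0,T]$. For small $\varepsilon$ we also have $|X|\le\varepsilon h$, and so $|q|\le\delta+C\varepsilon^2h\le C\delta$.

Let $N_j(Z)$ be the supremum of $|\partial_z^j\alpha|$ over $z\le Z$, $t\le T$. The chain rule and the Landau–Kolmogorov inequalities on $(-\infty,Z]$ give there

$$|\partial_z^mq_1|\le\delta+C\varepsilon hN_m,\qquad|\partial_z^mq_2|\le C\varepsilon hN_m.$$

The filter uses only upstream values, so its moment conditions yield

$$|\partial_z^m\mathcal F_hq|+h^{-m}|(I-\mathcal F_h)q|\le C(\delta+\varepsilon N_m(Z)),\qquad z\le Z.\tag{8}$$

The same inequalities bound $\partial_z^m(\lambda\alpha_z)-\lambda\partial_z^{m+1}\alpha$ by $CN_1N_m$. Differentiating (1) $m$ times and integrating along characteristics, we obtain

$$N_m(Z)\le\int_0^Z\frac{(c+C\varepsilon)N_m(z)+C\delta}{a-C\varepsilon}\,dz.$$

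For small $\varepsilon$, Gronwall's inequality gives $N_m(Z)\le C\delta M(Z)$, where $M(Z)=\mathrm e^{(1+\eta/2)cZ/a}$. By (6) and (8),

$$N_0(L)\le C\delta+C\delta Lh^mM(L).$$

Since $Lh^mM(L)\to0$ as $L\to\infty$, we get $N_0(L)\le C\delta\le\varepsilon h/2$. Interpolation gives $N_1(L)\le C\delta M(L)^{1/m}\to0$. Thus (7) improves strictly and holds for all time.

Finally, $|U_2|\le C\delta$ and $|\partial_z^mU_2|\le C\delta M(L)$. Interpolating once more gives (2). ∎

*Proof of Proposition 1.* If $\lambda$ is constant, replace $\mathcal F_h$ by $I$. Then $q_2=0$, and the integrals in (6) extend over at most $[0,D+1]$. The supremum $Y$ of the spatial $W^{1,\infty}$ norms of $\alpha$ and $U_2$ up to any time satisfies $Y\le C\delta+CY^2$ while $Y\le1$. By continuation, $Y\le C\delta$.

If $D=0$, take $U_2=-(c+1)\alpha$. Along characteristics, both $\alpha$ and $\alpha_z$ satisfy $\dot y=-(1+O(\varepsilon))y+O(\delta)$, with the same conclusion. ∎

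## V. The Limitation for Causal Controllers

Let a causal controller tolerate $\delta\le\varepsilon$ at a small level $\varepsilon$. We show that its trajectories must then be smoother, far from the boundary, than the disturbances themselves.

Put $f=U_2(\cdot,t-D)+d$ and $\sigma=\min\{D,\tau,1\}/3$. The delays enter only through the following fact.

**(B)** *If two disturbances agree up to time $t$, the solutions agree up to $t$ and the delayed inputs agree up to $t+3\sigma$.*

### A. A Weak Measure of Roughness

Fix an integer $s\ge1$ and put $N=(s+1)^2+1$. A compactly supported $\varphi(y,t)$ is *admissible* if $\int y^j\varphi\,dy=0$ for all $t$ and $0\le j<N$.

Fix an even $\phi\in C_c^\infty(-\frac12,\frac12)$ with integral one and vanishing moments of orders $1,\dots,N$. Set $\psi=\phi-\phi_2$ and $\Psi(y)=\int_{-1}^y\psi$. Both are supported in $(-1,1)$ and have vanishing moments of order below $N$. Moreover, $\Psi$ is odd and nonzero.

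A characteristic $x(t)$ and the value $v(t)=\alpha(x(t),t)$ satisfy

$$\dot x=\lambda(v,X),\qquad\dot v=g(v)+f(x,t).$$

This holds for almost every characteristic, and hence for all by continuity. In particular, $|\dot v|+|\dot X|\le C\varepsilon$. Define

$$\langle F,\varphi\rangle_{x,h}=\frac1h\iint F(x(t)+hy,t)\varphi(y,t)\,dy\,dt.$$

Let $\Omega=[2,L-a-3]\times[0,\infty)$. On the ring, let $\Omega=\mathbb R\times[0,\infty)$. For $(z,t)\in\Omega$ and $0<h\le1$, put

$$S(\mathbf d,z,t,h)=\sup_\mu|\langle\alpha,\psi\mu\rangle_{x,h}|.$$

Here $x$ is the characteristic through $(z,t)$, and $\mu$ ranges over 1-Lipschitz functions of time supported in $[t,t+\sigma]$. By (2), $S\le C_0\varepsilon$. The time average matters, because a controller can create a rough pattern and erase it at once.

Let $I$ be an interval of length at most two, and let $E\ge h^s$. We call $(\mathbf d,x,h)$ *$E$-regular on $I$* if all points with $\operatorname{dist}(t,I)\le1$ and $|z-x(t)|\le4$ lie in $\Omega$ and satisfy

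$$S(\mathbf d,z,t,h')\le E\max\{1,(h'/h)^s\},\qquad0<h'\le1.$$

The rescaled profile $w=(\alpha(x+hy,t)-v)/h$ obeys

$$w_t+\partial_yQ(w,t)=cw+G(w,t)+\frac{f(x+hy,t)-f(x,t)}h,\tag{9}$$

where

$$Q=\frac1h\int_0^w\big(\lambda(v+hr,X)-\lambda(v,X)\big)dr,\qquad G=\frac{g(v+hw)-g(v)}h-cw.$$

Hence $|w_y|\le\varepsilon$ and $|w|+|w_t|\le C\varepsilon|y|$.

**Lemma 1.** *Let $(\mathbf d,x,h)$ be $E$-regular on $I$, and let $1\le R\le1/h$. Let $P(\cdot,t)$ be the Taylor polynomial of degree $s+1$ of $\phi*\phi*w(\cdot,t)$ at $y=0$. Then $[w]_1+[P]_1\le C_R\varepsilon$ on $[-R,R]\times I$. For every Lipschitz $\varphi$ supported there,*

$$\Big|\iint(w-P)\varphi\Big|\le C_RE[\varphi]_1.$$

*Proof.* The first claim follows from the bounds on $w$.

Put $\beta_{h'}=(h')^{-1}\psi_{h'}*\alpha$. Let $\vartheta$ be Lipschitz and supported in $[-R',R']\times I$, where $R'\le R+1$, and let $R'H'\le2$. We claim that

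$$\Big|\iint\beta_{h'}(x(t)+H'y,t)\vartheta\,dy\,dt\Big|\le C_RE\max\{1,(h'/h)^s\}[\vartheta]_1.\tag{10}$$

By a partition of unity, we may assume that the time support has length $\sigma$. In the variable $y=(z-x(t))/H'$, the characteristics are the flow $y(y_0,t)$ of a field that vanishes at $0$ and is $C\varepsilon$-Lipschitz. This flow is bi-Lipschitz, and its Jacobian is Lipschitz in $t$ for almost every $y_0$. After changing variables to $y_0$, the multiplier $\vartheta(y(y_0,t),t)\,\partial_{y_0}y$ has Lipschitz constant at most $C_R[\vartheta]_1$ in $t$. The definition of $S$ gives (10).

We now use the telescoping formula of [16]. Put $\Phi=\phi*\phi$ and $\tilde\phi=\phi+\phi_2$, and take $H\in2^{\mathbb Z}h\cap(\frac12,1]$. Since $\Phi-\Phi_2=\tilde\phi*\psi$,

$$\alpha=\Phi_H*\alpha+\sum_{h'\in2^{\mathbb Z}h,\ h'<H}h'\,\tilde\phi_{h'}*\beta_{h'}.$$

After rescaling, $w-P$ is the sum of the terms with $h'<h$ and the Taylor remainders of the other terms.

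For $h'<h$, apply (10) with $H'=h$ and $\vartheta=\tilde\phi_{h'/h}*\varphi$. The contribution is at most $C_R(h'/h)E[\varphi]_1$.

For $h'\ge h$, the rescaled term is

$$\frac{h'}h\int\beta_{h'}(x+h'y',t)\,\tilde\phi(yh/h'-y')\,dy'.$$

The Taylor remainder of the kernel is $O_R((h/h')^{s+2})$ in $C^1_{y'}$ and is supported in $|y'|\le1+Rh/h'$. By (10) with $H'=h'$, the contribution is at most $C_R(h/h')E[\varphi]_1$.

Both series are geometric. The remainder from $\Phi_H*\alpha$ is $O_R(\varepsilon h^{s+1})=O_R(E)$. ∎

**Lemma 2.** *Under the hypotheses of Lemma 1, every admissible $\varphi$ supported in $[-R,R]\times I$ satisfies*

$$|\langle\alpha,\varphi\rangle_{x,h}|\le C_RE[\varphi]_1,\tag{11}$$

$$|\langle f,\varphi\rangle_{x,h}+\langle\alpha,\varphi_t+c\varphi\rangle_{x,h}|\le C_R\varepsilon E[\varphi]_2,\tag{12}$$

$$|\langle f,\varphi\rangle_{x,h}|\le C_RE[\varphi]_2.\tag{13}$$

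*Proof.* Since $\varphi$ annihilates $P$ and constants, (11) follows from Lemma 1.

By (9), the left side of (12) equals $|\iint(Q\varphi_y+G\varphi)|$. Replace $Q,G$ by their Taylor polynomials $Q_*,G_*$ of degree $s+1$ in $w$. The pointwise error is $O_R(\varepsilon h^s)=O_R(\varepsilon E)$.

The coefficients of $Q_*,G_*$ are bounded in $W^{1,\infty}(I)$. Neither has a constant term, $Q_*$ has no linear term, and the linear coefficient $g'(v)-c$ of $G_*$ is $O(\varepsilon)$ in $W^{1,\infty}(I)$. Hence $Q_*(w)-Q_*(P)$ and $G_*(w)-G_*(P)$ are products of $w-P$ with functions of Lipschitz norm $O_R(\varepsilon)$. Lemma 1 bounds their contributions by $C_R\varepsilon E[\varphi]_2$.

The remaining terms $Q_*(P),G_*(P)$ are polynomials in $y$ of degree below $N$, so they contribute nothing. This proves (12), and (13) follows from (11) and (12). ∎

### B. Steering a Characteristic

Choose $(p_0,p)$ with $\nabla\lambda(0,0)\cdot(p_0,p)=1$. Let $\varrho$ be smooth, zero for $z\le0$ and one for $z\ge1$. On the ring, take $\varrho=1$. For $\xi\in W^{2,\infty}$, define the disturbance

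$$\mathbf j[\xi]=h\big(p_0\varrho(z)(\ddot\xi-c\dot\xi),\ \ddot\xi p-\dot\xi Ap\big).$$

It is linear in $\xi$, and $\|\mathbf j[\xi]\|_m\le Ch[\xi]_2$.

**Lemma 3.** *Let $(\mathbf d,x,h)$ be $E$-regular on an interval $I$ that contains $t_*$ and ends at $t_*+3\sigma$. Let $\xi=0$ for $t\le t_*$, with $[\xi]_2\le R$ and $(2R+2)h\le1$. Suppose that $\tilde{\mathbf d}=\mathbf d+\mathbf j[\xi]$ has norm at most $\delta$, and let $\tilde x$ be its characteristic through $(x(t_*),t_*)$. Then every smooth admissible $\varphi$ supported in $[-2,2]\times I$ satisfies*

$$\langle\tilde f,\varphi\rangle_{\tilde x,h}=\langle f,\varphi(y-\xi(t),t)\rangle_{x,h}+O_R(\varepsilon E[\varphi]_3).$$

*Proof.* By (B), the delayed inputs agree on $I$. Therefore $\tilde X-X=h\dot\xi p$. Write $\tilde x-x=h\tilde\xi$ and $\tilde v-v=h(p_0\dot\xi+r)$. The characteristic equations give

$$\dot r=cr+O(\varepsilon)(|r|+|\dot\xi|+|\tilde\xi|),\qquad\dot{\tilde\xi}=l(t)\cdot(p_0\dot\xi+r,\ \dot\xi p).$$

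Here $l$ is the mean of $\nabla\lambda$ on the segment between the two states, so $[l-\nabla\lambda(0,0)]_1\le C\varepsilon$. Gronwall's inequality gives $|r|+|\dot r|+|\tilde\xi-\xi|\le C\varepsilon R$. The second equation and its derivative then give $[\tilde\xi-\xi]_2\le C\varepsilon R$ on $I$.

Near $x$, the difference $\tilde f-f$ does not depend on $z$. Thus

$$\langle\tilde f,\varphi\rangle_{\tilde x,h}=\langle f,\varphi(y-\tilde\xi(t),t)\rangle_{x,h}.$$

Apply (13) to $\varphi(y-\tilde\xi,t)-\varphi(y-\xi,t)$. ∎

### C. Tolerance Forces Smoothness

Fix $\nu\in(0,c)$ and $\Lambda\ge1$. A *weight* is a positive $C^1$ function $W_0$ on $\mathbb R^2$ such that

$$|\nabla\log W_0|\le\Lambda,\qquad(\partial_t+a\partial_z)\log W_0\le\nu,\qquad W_0\ge1\text{ outside }\Omega.$$

**Proposition 2.** *There is $\varepsilon_0>0$, independent of $L$, $\delta$ and the controller, such that the following holds for $\varepsilon\le\varepsilon_0$. For every weight and every $h_0\in(0,1]$,*

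$$S(\mathbf d,z,t,h)\le W:=W_0(z,t)+(h/h_0)^s+\mathrm e^{-(\delta-\|\mathbf d\|_m)/h_0}$$

*whenever $\|\mathbf d\|_m\le\delta$, $(z,t)\in\Omega$ and $0<h\le1$.*

The proof first converts roughness into a difference between two trajectories that receive the same input. It then displaces both at random, so that later inputs have almost no mean effect. Defeating feedback by random parameters is an idea familiar from the uncertainty threshold principle [15].

*Proof.* Since $W\ge\mathrm e^{-\delta/h_0}$, the number $\mathcal S=\max\{1,\sup S/W\}$ is finite. Where $W\ge C_0\varepsilon$, we have $S\le W$.

Fix a point $(\mathbf d,z_0,t_0,h)$ with $W<C_0\varepsilon$, and put $E=\mathcal SW$. It suffices to show $S\le E/2$ there. Indeed, this gives $\mathcal S\le\max\{1,\mathcal S/2\}$, and so $\mathcal S=1$.

*Step 1: two families of disturbances.* We use a small $\kappa>0$, a large integer $J$ and a large $R$. They are chosen in this order, and before $\varepsilon_0$.

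Let $\chi$ be a smooth nondecreasing function, zero on $(-\infty,0]$ and one on $[\sigma,\infty)$. Put

$$t_i=t_0+i\sigma,\qquad\chi_i=\chi(\cdot-t_i),\qquad\omega(t)=\mathrm e^{-c(t-t_0)}.$$

Let $x$ be the characteristic through $(z_0,t_0)$, and fix $\mu$ as in the definition of $S$.

Take a probability density $\pi\in C_c^\infty(-1,1)$. Let $\zeta_1,\dots,\zeta_J$ be independent samples from $\pi_R$, rounded to multiples of $\varepsilon$. Expectations over the $\zeta_i$ are then finite sums, so no measurability of the controller is needed. Define

$$\xi(t)=\kappa\int_{t_0}^t\frac\mu\omega,\qquad\mathbf d^0=\mathbf d+\mathbf j\Big[\sum_{i=1}^J\zeta_i\chi_i\Big],\qquad\mathbf d^1=\mathbf d^0+\mathbf j[\xi].$$

We have $[\xi]_2\le C\kappa\le1$. For $b=0,1$, let $\alpha^b,f^b$ correspond to $\mathbf d^b$, and let $x^b$ be its characteristic through $(z_0,t_0)$.

The inequality $W<C_0\varepsilon$ implies

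$$h\le(C_0\varepsilon)^{1/s}h_0,\qquad\delta-\|\mathbf d\|_m\ge h_0\log\frac1{C_0\varepsilon},\qquad\operatorname{dist}\big((z_0,t_0),\Omega^c\big)\ge\frac1\Lambda\log\frac1{C_0\varepsilon}.$$

For small $\varepsilon$, the added disturbances therefore have norm at most $h_0$. Hence $\|\mathbf d^b\|_m\le\delta$, and the last term of $W$ grows by a factor of at most $\mathrm e$. All support conditions of Lemmas 2 and 3 hold as well.

Along a characteristic, $\log W_0$ grows at rate at most $\nu+C\varepsilon$. Consequently, for all values of the $\zeta_i$ and for $2\le i\le J$,

$$(\mathbf d^b,x^b,h)\text{ is }C\mathrm e^{\nu i\sigma}E\text{-regular on }[t_{i-3},t_{i+1}].\tag{14}$$

Here $C$ is independent of $\kappa,J,R$ once $\varepsilon J\le1$. At scale $Rh$, the same statement holds with an extra factor $R^s$.

Put $\Psi^0=\Psi(y-\xi(t))$ and $\Psi^1=\Psi(y)$. Both are independent of $t$ for $t\ge t_1$. Define

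$$\mathcal A_i^b=\langle\alpha^b,\Psi^b\omega\dot\chi_i\rangle_{x^b,h}.$$

*Step 2: roughness becomes a difference.* Let $\varphi^b=\Psi^b\omega(\chi_{-1}-\chi_2)$. We have $\omega\Psi^0_t=-\kappa\mu\psi(y-\xi)$, and $\alpha^0=\alpha$ up to time $t_1$. Thus (12) gives

$$
\begin{aligned}
\langle f^0,\varphi^0\rangle_{x^0,h}&=\mathcal A_2^0-\mathcal A_{-1}^0+\kappa\langle\alpha,\mu\psi(y-\xi)\rangle_{x,h}+O(\varepsilon E),\\
\langle f^1,\varphi^1\rangle_{x^1,h}&=\mathcal A_2^1-\mathcal A_{-1}^1+O(\varepsilon E).
\end{aligned}
$$

By Lemma 3 with $t_*=t_0$, the left sides differ by $O(\varepsilon E)$. Also $\mathcal A_{-1}^0=\mathcal A_{-1}^1$. By (11), replacing $\psi(y-\xi)$ with $\psi(y)$ changes the pairing by $O(\kappa E)$. Subtracting and taking expectations,

$$|\langle\alpha,\psi\mu\rangle_{x,h}|\le C\kappa E+\kappa^{-1}\big(|\mathbb E\mathcal A_2^0|+|\mathbb E\mathcal A_2^1|+C\varepsilon E\big).\tag{15}$$

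*Step 3: later inputs have a small mean effect.* Fix $b$ and $2\le i<J$. Put $\theta=\omega(\chi_i-\chi_{i+1})$, which is supported in $[t_i,t_{i+2}]$.

Let a hat denote the trajectory obtained by setting $\zeta_{i-1}=0$ and keeping the other variables. Apply (12), and then Lemma 3 with $t_*=t_{i-1}$ and displacement $\zeta_{i-1}\chi_{i-1}$. This gives

$$\mathcal A_{i+1}^b-\mathcal A_i^b=\langle\hat f,\Psi^b(y-\zeta_{i-1})\theta\rangle_{\hat x,h}+O_{J,R}(\varepsilon E).$$

The pair $(\hat f,\hat x)$ does not depend on $\zeta_{i-1}$. By (13), undoing the rounding of $\zeta_{i-1}$ in the test function costs another $O_{J,R}(\varepsilon E)$.

The moment conditions allow us to write $\Psi^b=\Theta^{(N)}$ with $\Theta\in C_c^\infty(-2,2)$. Integration by parts gives

$$(\Psi^b*\pi_R)(y)=R^{-1-N}\Gamma(y/R),\qquad\Gamma(y)=\int\Theta(r)\pi^{(N)}(y-r/R)\,dr.$$

The function $\Gamma\theta$ is admissible, supported in $|y|\le3$, and bounded in $W^{2,\infty}$ uniformly in $R$. The mean of the pairing over $\zeta_{i-1}$ is therefore

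$$R^{1-N}\langle\hat f,\Gamma\theta\rangle_{\hat x,Rh}=O_J(R^{1+s-N}E)=O_J(E/R),$$

by (13) at scale $Rh$. Hence

$$|\mathbb E\mathcal A_{i+1}^b-\mathbb E\mathcal A_i^b|\le(C_J/R+C_{J,R}\,\varepsilon)E.\tag{16}$$

*Step 4: choice of the parameters.* By (11) and (14), $|\mathcal A_J^b|\le C\mathrm e^{-(c-\nu)J\sigma}E$. Sum (16), insert the result in (15), and take the supremum over $\mu$:

$$\frac SE\le C\kappa+\frac1\kappa\Big(C\mathrm e^{-(c-\nu)J\sigma}+\frac{C_J}R+C_{J,R}\,\varepsilon\Big).$$

Choosing $\kappa,J,R,\varepsilon_0$ in turn makes each of the four terms at most $1/8$. ∎

### D. Proofs of Theorems 1 and 2

Fix $\gamma>0$, and choose $s$ with $s\gamma>m(1+2\gamma)$.

**Lemma 4.** *For $\varepsilon\le\varepsilon_0$ and all sufficiently small tolerated $\delta$, with thresholds independent of $L$, every weight satisfies*

$$\delta^{m(1+2\gamma)}\le C\inf W_0.\tag{17}$$

*Proof.* Put $h_0=\delta^{1+\gamma}$ and $h=\delta^{1+2\gamma}$. It suffices to consider points $(z_0,t_0)$ with $W_0(z_0,t_0)\le\delta$. These are far from $\Omega^c$.

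Let $x$ be the characteristic through $(z_0,t_0)$ for $\mathbf d=0$, and let $f$ be the corresponding forcing. Define $\mathbf d^\sharp=(d^\sharp,0)$ by

$$d^\sharp=\kappa_0\delta h^m\,\Psi\Big(\frac{z-x(t)}h\Big)\mathbf 1_{[t_0,t_0+\sigma]}(t),$$

periodized on the ring. A fixed $\kappa_0>0$ ensures $\|\mathbf d^\sharp\|_m\le\delta/2$.

By (B), both disturbances give the same delayed inputs up to $t_0+\sigma$. Since $\Psi(0)=0$, the curve $x$ is a characteristic of both solutions until then. For $\varphi=\Psi\dot\chi_0$,

$$\langle f^\sharp,\varphi\rangle_{x,h}-\langle f,\varphi\rangle_{x,h}=\kappa_0\delta h^{m-1}\int\Psi^2.$$

Proposition 2 and (13) bound both pairings. Therefore

$$\delta^{m(1+2\gamma)}\le\delta h^{m-1}\le C\big(W_0(z_0,t_0)+\delta^{s\gamma}+\mathrm e^{-\delta^{-\gamma}/2}\big).$$

The last two terms are absorbed for small $\delta$. ∎

*Proof of the upper bound in (4).* Choose $\nu<c$, a large $\Lambda_0$ and a small $\gamma$ such that

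$$(1-\eta)(1+2\gamma)\frac ca<\Big(\frac a\nu+\frac1{\Lambda_0}\Big)^{-1}.$$

With $\Lambda=\Lambda_0+\nu/a+1$, the function

$$W_0=\mathrm e^{\nu(z-L+a+3)/a}+\mathrm e^{-\Lambda_0(z-2)}+\mathrm e^{-t}$$

is a weight. Equating its first two terms and letting $t\to\infty$ gives

$$\inf W_0\le C\exp\Big(-\frac L{a/\nu+1/\Lambda_0}\Big).$$

For large $L$, the size $\delta=\exp(-(1-\eta)cL/(ma))$ violates (17). Neither it nor any larger size is tolerated. ∎

*Proof of Theorem 2.* On the ring, $W_0=\mathrm e^{-t}$ is a weight with infimum zero. Thus (17) fails for every small $\delta>0$, which proves (i).

In case (ii), $Q=w^2/2$, $G=0$, the gradient of $\lambda$ is constant, and $W_0$ does not depend on $z$. The arguments of this section then use only the bounds on $\alpha_z$ and $\partial_zU_2$ in (2).

Take $\varepsilon\le\varepsilon_0$ with $\varepsilon<c/2$, and put $\varepsilon_1=\min\{\varepsilon,c\varepsilon/4\}$. We may assume $\delta\le\varepsilon_1$. Suppose that no disturbance causes blow-up. For two distinct characteristics, the quotient $q=(v_1-v_2)/(x_1-x_2)$ satisfies

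$$|\dot q-cq+q^2|\le2\varepsilon_1\le c\varepsilon/2.$$

If $q<-\varepsilon$ at some time, then $\dot q\le-q^2$ afterwards, and $q$ blows up.

If $q>\varepsilon$ at some time, it stays above $\varepsilon$, and $|x_1-x_2|$ grows exponentially. This is impossible for non-crossing characteristics of a periodic field.

Hence $|\alpha_z|\le\varepsilon$ for every disturbance, and (17) again gives a contradiction. ∎

## VI. Conclusion

For the amplifying plant (1), a positive delay and a state-dependent speed together reduce the best possible margin from a constant to about $\exp(-cL/(ma))$. A linear compensator attains this exponent with a filter width proportional to the disturbance size, and no causal controller improves it. This is consistent with local stability at a fixed length, as anticipated in [1], but it bounds the robustness of any such design when $c>0$.

The exact exponent is established for one transport equation. For systems, Theorem 3 gives only an upper bound at one level of regularity. The sharp exponent for systems, and the best amplitude bound once shocks are allowed, remain open.

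## Appendix: Proof of Theorem 3

We keep the notation $\sigma,t_i,\chi_i,\Psi$ and $f$. Let $\Psi_1$ be the compactly supported primitive of $\Psi$. Property (B) holds for (5). Constants in $O_*(\cdot)$ may depend on $L,\delta,R$, but not on $h$.

Take $t_0=1$, and let $z_0$ be three plus the largest eigenvalue of $\mathsf A(0)$. Let $x$ be the $\lambda$-characteristic through $(z_0,t_0)$. We can choose $J$, independently of the disturbance, such that $x(t_{J+1})\le L-2$ and $J\sigma\ge L/(a+C\varepsilon)-C$.

*Step 1: an amplitude identity.* The function $Q=u_{zz}$ satisfies, in distributions,

$$Q_t+(\mathsf AQ)_z=MQ+H+f_{zz}.\tag{18}$$

Here $M=F'(0)+O(\varepsilon)$ and $H$ are smooth functions of $(u,u_z)$, so they are Lipschitz. The row vector $\mathbf m=\ell_t+\ell_z\mathsf A+\ell M$ is also Lipschitz, and $\mathbf m\mathbf r=c+O(\varepsilon)$. Along $x$, define

$$\dot j=\partial_z[\lambda(u)]\,j,\qquad\dot\omega=-(\mathbf m\mathbf r)\,\omega,\qquad j(t_0)=\omega(t_0)=1.$$

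Put $Y=(z-x(t))/(hj(t))$. Then $Y_t+\lambda Y_z=O_*(h)$ on $|Y|\le1$. For smooth $\theta$ supported in $[t_0,t_{J+1}]$, set

$$\mathcal B(V,\theta)=\frac1h\iint\theta\omega\Psi(Y)\ell(u)V\,dz\,dt.$$

Test (18) with $h^{-1}\theta\omega\Psi(Y)\ell(u)$. The term $H$ contributes $O_*(h)$ because $\int\Psi=0$. We obtain

$$\mathcal B(f_{zz},\theta)+\mathcal B(Q,\dot\theta)=-\frac1h\iint\theta\omega\Psi(Y)\big(\mathbf m-(\mathbf m\mathbf r)\ell\big)Q+O_*(h).$$

The row $\mathbf m-(\mathbf m\mathbf r)\ell$ annihilates $\mathbf r$. It therefore equals $\mathbf n(\mathsf A-\lambda)$ for a Lipschitz row $\mathbf n$. Testing (18) with $\theta\omega j\Psi_1(Y)\mathbf n$ shows that the integral term is $O_*(h)$, since all other terms are bounded on a strip of width $O_*(h)$. Hence

$$\mathcal B(f_{zz},\theta)=-\mathcal B(Q,\dot\theta)+O_*(h).\tag{19}$$

*Step 2: the disturbance.* Choose $p$ with $\nabla\lambda(0)p=1$, and $\varrho\in C_c^\infty(0,L)$ equal to one on $[1,L-1]$. Let $\zeta_0,\dots,\zeta_J$ be independent and uniform on $[0,R]$, rounded to multiples of $h$. Put $\Xi=\sum\zeta_i\chi_i$ and

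$$d=h\varrho\big(\ddot\Xi p-\dot\Xi F'(0)p\big)\pm\kappa_0\delta h^2\dot\chi_2(t)\Psi\Big(\frac{z-\bar x(t)}h\Big)\mathbf r(0).$$

Here $\bar x$ is the characteristic produced by the first term alone. For a fixed small $\kappa_0$ and all small $h$, we have $[d]_2\le\delta$.

We use the standard $L^\infty$ estimate for linear strictly hyperbolic systems with Lipschitz principal part, obtained by diagonalizing and integrating along characteristics. With (B), it gives $x=\bar x+O_*(h^2)$ on $[t_2,t_3]$. On that interval $j=1+O(\varepsilon)$, and $\int\Psi\Psi''<0$. Thus, for small $h$,

$$\mp\mathcal B(d_{zz},\chi_1-\chi_J)\ge\delta/C.\tag{20}$$

*Step 3: averaging the input.* Fix $1\le i<J$, and let hats refer to $\zeta_{i-1}=0$. The two disturbances agree up to $t_{i-1}$, so the delayed inputs agree up to $t_{i+2}$.

On $[t_{i-1},t_{i+2}]$, the $L^\infty$ estimate gives $\Delta=u-\hat u=O_*(h)$. Interpolation with the $W^{2,\infty}$ bound, together with the equation, gives $\Delta_z,\Delta_t=O_*(h^{1/2})$. Linearizing at $\hat u$ therefore yields

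$$\Delta=h\zeta_{i-1}\hat\Delta+O_*(h^{3/2}).$$

Here $\hat\Delta$ solves the linearized system with zero data and source $\varrho(\ddot\chi_{i-1}p-\dot\chi_{i-1}F'(0)p)$. It does not depend on $\zeta_{i-1}$. By finite propagation speed, $\hat\Delta=\dot\chi_{i-1}p+O(\varepsilon)$ near $\hat x$.

Linearizing the characteristic equation now gives

$$x-\hat x=h\zeta_{i-1}b(t)+O_*(h^{3/2}),\qquad b=\chi_{i-1}+O(\varepsilon).$$

The function $b$ does not depend on $\zeta_{i-1}$, and $b\ge1/2$ on $[t_i,t_{i+2}]$. Also, $j-\hat j$ and $\omega-\hat\omega$ are $O_*(h^{1/2})$.

Put $V=\partial_z^2U_2(\cdot,t-D)$. Up to $O_*(h^{1/2})$,

$$\mathcal B(V,\chi_i-\chi_{i+1})=\frac1h\iint(\chi_i-\chi_{i+1})\,\hat\omega\,\Psi\Big(\hat Y-\frac{\zeta_{i-1}b}{\hat j}\Big)\ell(\hat u)\hat V.$$

Apart from a rounding error $O_*(h)$, the mean of the factor $\Psi$ over $\zeta_{i-1}$ has $L^1(d\hat Y)$ norm at most $2\hat j\|\Psi_1\|_{L^1}/(bR)$. Summing over $i$,

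$$|\mathbb E\mathcal B(V,\chi_1-\chi_J)|\le C_L/R+O_*(h^{1/2}).\tag{21}$$

*Step 4: conclusion.* Apply (19) with $\theta=\chi_1-\chi_J$ for both signs, take expectations and subtract. The term $\mathcal B(Q,\dot\chi_1)$ cancels, because the two disturbances agree up to $t_2$. Moreover,

$$|\mathcal B(Q,\dot\chi_J)|\le C\sup_{[t_J,t_{J+1}]}\omega j\le C\mathrm e^{-(c-C\varepsilon)J\sigma}.$$

By (20) and (21),

$$\delta/C\le C\mathrm e^{-(c-C\varepsilon)J\sigma}+C_L/R+O_*(h^{1/2}).$$

Let $h\to0$ and then $R\to\infty$. The choice of $J$ gives the claim. ∎

## References

[1] S. Zhong and J. Qi, "Stabilization of unidirectional first-order PDE-ODE coupled systems with boundary and distributed input delays," arXiv:2610.12226, 2026.

[2] J. Qi, S. Mo, and M. Krstic, "Delay-compensated distributed PDE control of traffic with connected/automated vehicles," arXiv:2107.08651, 2021.

[3] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, 1982.

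[4] R. Datko, J. Lagnese, and M. P. Polis, "An example on the effect of time delays in boundary feedback stabilization of wave equations," *SIAM J. Control Optim.*, vol. 24, 1986.

[5] H. Logemann, R. Rebarber, and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, vol. 34, 1996.

[6] J. Auriol, U. J. F. Aarsnes, P. Martin, and F. Di Meglio, "Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] G. Bastin, J.-M. Coron, and A. Hayat, "Diffusion and robustness of boundary feedback stabilization of hyperbolic systems," arXiv:2212.04879, 2022.

[8] J. Auriol, F. Bribiesca-Argomedo, and F. Di Meglio, "Robustification of stabilizing controllers for ODE–PDE–ODE systems: A filtering approach," *Automatica*, vol. 147, 2023.

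[9] W. Michiels, F. Bribiesca-Argomedo, and J. Auriol, "On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves," arXiv:2603.20877, 2026.

[10] J.-M. Coron, R. Vazquez, M. Krstic, and G. Bastin, "Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping," *SIAM J. Control Optim.*, vol. 51, 2013.

[11] N. Bekiaris-Liberis and M. Krstic, "Compensation of actuator dynamics governed by quasilinear hyperbolic PDEs," arXiv:1710.07596, 2017.

[12] T. Strecker, O. M. Aamo, and M. Cantoni, "Boundary feedback control of 2×2 quasilinear hyperbolic systems: Predictive synthesis and robustness analysis," arXiv:2104.04581, 2021.

[13] M. Gugat, "New Lyapunov functions for systems with source terms," arXiv:2410.00671, 2024.

[14] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

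[15] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[16] V. S. Rychkov, "On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains," *J. London Math. Soc.*, vol. 60, 1999.
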